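# LLM Inference Without Thresholds: How Much Memory Does First-Come-First-Served Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Language model servers commonly admit requests first-come-first-served (FCFS) and evict the newest request when the Key-Value (KV) cache overflows. Ao, Luo, Simchi-Levi and Wang showed that this policy can fail when memory equals the fluid requirement $M^*$, and replaced it with threshold policies. We ask how much memory FCFS itself needs in their model, where iteration time is linear in cache size and an evicted request loses all progress. We prove that FCFS is stable whenever the fluid condition holds, up to a vanishing error, with the expected memory profile of a request replaced by a suitably concave majorant. For geometric output lengths and a family of power laws, the uncapped profile is its own majorant. FCFS then attains the whole fluid stability region asymptotically, with no thresholds and no horizon-dependent buffer. On arbitrary inputs, FCFS matches the rate of exact peak-memory reservation, and this is tight for every mix of request types. Finite memory always suffices at loads up to one half. At any higher load there are workloads that no large memory stabilizes. For these, the memory needed for bounded latency over a horizon $T$ is of order $\log T$.

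## 1 Introduction

A large language model (LLM) answers a request in two phases.

- *Prefill.* One iteration reads the prompt and stores its KV cache on the GPU.
- *Decode.* Each later iteration produces one output token and enlarges that cache by one unit.

Servers batch many requests in each iteration to share a fixed overhead. Every cache in the batch grows, so a batch that fits now may overflow later. The usual response, found in vLLM (Kwon et al., 2023), is to admit requests in arrival order whenever there is room and to evict the newest on overflow.

Ao et al. (2025) derived the memory $M^*$ that a fluid version of this system needs in order to keep up with arrivals. They gave an instance in which FCFS loses a constant fraction of throughput with exactly this much memory. They then designed the threshold policies WAIT and Nested WAIT. The second handles unknown output lengths, is tuned to their distribution, and receives a safety buffer that grows like $\log T$. Their analysis never gives FCFS any extra memory. *How much memory does FCFS need?*

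Extra memory postpones overflow. However, a backlogged FCFS server fills whatever memory it has, and work that will later be evicted lengthens every iteration. The dynamics are also hard to follow. They have limit cycles, and eviction returns to the queue only requests that have not yet finished, so the queue stops being a fresh sample of the workload.

Our analysis does not track these dynamics. It looks only at the iterations when requests begin the attempt that eventually succeeds. Around those iterations, memory is nearly full of work that will never be evicted. A one-dimensional minimum principle then controls the iterations in between.

### 1.1 Summary of Contributions

Let $S$ be the mean memory that a request uses, summed over its iterations. Each of the first three results replaces $S$ in the fluid condition by an effective work per request.

- *A guarantee on every input.* FCFS pays at most $\hat S<2S$, the cost of reserving each request's exact peak memory for its whole life (Theorem 1). For every mix of types, some arrival order attains this cost (Theorem 4).
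- *A guarantee for random lengths.* With independent requests, FCFS pays at most $S^\sharp$, the least area of a suitably concave majorant of the expected memory profile (Theorem 2). This is our main result. It shows that FCFS is asymptotically optimal among all policies for geometric and certain power-law outputs (Corollary 3).
- *Matching lower bounds.* The value $S^\sharp$ is exact for a family that includes equal output lengths (Corollary 5). Load one half is the exact threshold up to which enough memory stabilizes FCFS on every workload.
- *The logarithmic buffer.* At every load below one, memory $O(\log T)$ keeps FCFS free of evictions up to time $T$ with high probability. This order can be necessary for bounded latency (Theorem 6).

### 1.2 Other Related Work

**Greedy admission.** The closest work is Ao et al. (2026), who study a deterministic saturated model. For identical requests they prove convergence, from almost every state, to a cycle that loses up to half the throughput. For two classes with long prompts, they show that the equilibrium is locally stable exactly when the decode lengths are coprime. Our lower bounds carry their synchronization mechanism into the stochastic system. Our guarantees are global, hold for every bounded length distribution, and allow short prompts.

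Work-conserving policies are known to attain the fluid rate, up to a small error, when there is no KV-cache constraint (Li et al., 2025) or when overflow is swapped out for free (Nie et al., 2026). Here each eviction destroys work. Dong and Cao (2026) add flow control, and Feng et al. (2026) design other non-clairvoyant schedulers. Chung et al. (2026) study a different collapse, caused by lost prefix caches.

**Known output lengths.** Bounding each request by its peak is a familiar step for schedulers that know the lengths and check future feasibility (Jaillet et al., 2025; Kong et al., 2026). Bao (2026) shows that the best worst-case factor for greedy schedulers of this kind tends to two. Theorem 1 obtains that throughput factor without knowing any length. Bao also uses the fact that greedy packing suits nonincreasing profiles (Erzin et al., 2020). The case $q=0$ of our majorant condition rests on the same intuition. For $q>0$ the condition is concavity in the scale of a random walk, a notion from optimal stopping (Dayanik and Karatzas, 2003).

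### 1.3 Notations

We write $\mathbf 1\{\cdot\}$ for an indicator and $(l,l')$ for the lengths of a generic request. Memory is measured in tokens.

## 2 Model

### 2.1 Requests and Iteration Time

Requests $i=1,2,\dots$ arrive at times $a_1\le a_2\le\cdots$ to an initially empty server. Request $i$ has integer prompt length $l_i\ge1$ and output length $l_i'\ge1$. It passes through stages $0,1,\dots,l_i'$, one per iteration, and its memory at stage $s$ is

$$f_i(s)=(l_i+s)\,\mathbf 1\{0\le s\le l_i'\}.$$

Unless stated otherwise, arrivals are Poisson with rate $\lambda$. The pairs $(l_i,l_i')$ are i.i.d. with finite support and are independent of the arrival times. Let $L$ be the largest output length, $p=\Pr(l'=L)$, and $P$ the largest value of $l+l'$. Note that $L+1\le P$.

The memory capacity is an integer $C\ge P$. An iteration whose batch holds $M$ tokens lasts $d_0+d_1M$, where $d_0,d_1>0$. No iteration lasts longer than

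$$\tau=d_0+d_1C.$$

### 2.2 The FCFS Policy

**Algorithm 1 (FCFS).** When an iteration ends, or a request arrives at an idle server:

1. Release the requests that have finished. Advance the other resident requests by one stage.
2. While resident memory exceeds $C$, evict the most recently admitted request.
3. Admit waiting requests in arrival order, stopping at the first that does not fit.
4. Process all resident requests as one batch, or idle if there are none.

As in Ao et al. (2025), an evicted request restarts from stage 0. We take it to keep its lengths and its place in the arrival order. These conventions make no difference in their single-type counterexample.

We use two elementary facts.

- **(F1)** The resident requests always form an initial segment of the unfinished requests in arrival order. Admission extends this segment and eviction shortens it.
- **(F2)** The oldest $\lfloor C/P\rfloor$ requests present at the start of an iteration are in its batch and are never evicted afterwards, since they fit together at any stages.

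### 2.3 Performance Metrics

Let $N(t)$ count the requests that have arrived and not finished by time $t$. Under the conventions of Ao et al. (2025), expected latency over $[0,T]$ is $(\lambda T)^{-1}\mathbb E\int_0^TN(t)\,dt$, and time to first token is no larger. The gap to the fluid throughput $\lambda\mathbb El'$ lies between $\mathbb EN(T)/T$ and $L\,\mathbb EN(T)/T$.

A policy is *stable* if $\sup_t\mathbb EN(t)<\infty$. It then has throughput gap $O(1/T)$ and delays $O(1)$, the orders proved for Nested WAIT. A policy *collapses* if $\liminf_t\mathbb EN(t)/t>0$. It then has throughput gap $\Omega(1)$ and latency $\Omega(T)$.

## 3 Fluid Model and Effective Work

Define the *memory profile* and the mean work by

$$m(s)=\mathbb Ef_1(s),\qquad S=\sum_{s\ge0}m(s).$$

The server processes at most $C/\tau$ units of work per unit time, so no policy is stable when $\lambda>C/(S\tau)$. We call $\rho=d_1\lambda S$ the *load*. For $x>0$, the condition $\lambda x\tau<C$ is equivalent to $C>M(x)$, where

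$$M(x)=\frac{d_0\lambda x}{1-d_1\lambda x}\quad\text{if }d_1\lambda x<1,\qquad M(x)=\infty\quad\text{otherwise}.$$

The fluid memory requirement is $M^*=M(S)$. We describe FCFS through three substitutes for $S$.

**Peak reservation.** Put $R_i=(l_i'+1)(l_i+l_i')$ and $\hat S=\mathbb ER_1$.

**Concave majorants.** For $q\in[0,1)$, a sequence $h\ge0$ that vanishes on the negative integers is *$q$-concave* if

$$h(s+1)-h(s)\le q\,\bigl(h(s)-h(s-1)\bigr)\qquad\text{for all }s\ge0. \tag{1}$$

Define

$$S^\sharp=\inf\Big\{\sum_sh(s):\ h\ge m,\ h\text{ is }q\text{-concave for some }q\in[0,1)\Big\}.$$

For $q=0$, condition (1) says that $h$ is nonincreasing on $s\ge0$. The choice $h(s)=\mathbb E[(l+l')\mathbf 1\{0\le s\le l'\}]$ therefore gives

$$S\le S^\sharp\le\hat S<2S.$$

**Lattice workloads.** A workload has *period* $g\ge2$ if $g$ divides every possible value of $l'+1$. In that case put

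$$S_g=g\sum_{k\ge1}m(kg-1).$$

The profile increases on each stretch $(k-1)g\le s<kg$ within its support, so $S_g>S$. If all output lengths equal $L$, we may take $g=L+1$, and then $S_g=\hat S$.

## 4 Arbitrary Inputs: The Peak-Reservation Bound

A scheduler that knew the output lengths could avoid eviction by reserving $l_i+l_i'$ tokens for request $i$. With full memory, it would complete about $C/\hat S$ requests per iteration. FCFS matches this rate without knowing the lengths.

**Theorem 1.** *Consider arbitrary arrival times and lengths with $l_i'\le L$ and $l_i+l_i'\le P$. Feed the same arrivals to a single-server first-in-first-out queue with service times $\tau R_i/(C-P+1)$. Under FCFS, every request finishes at most $(2L+2)\tau$ after it leaves that queue. In the stochastic model, FCFS is stable if*

$$\lambda\hat S\tau<C-P+1.$$

The reason is that a request can be blocked or evicted only by older requests. Once those older requests are all on their successful attempts, any further delay shows that they nearly fill memory. Appendix A gives the proof.

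In the counterexample of Ao et al. (2025), $l=l'=1$ and $C=12$. The fluid equilibrium completes 4 requests per iteration, and their eviction cycle completes 3. Theorem 1 guarantees $11/4$. In general, since $\hat S<2S$, all sufficiently large memories stabilize FCFS whenever $\rho\le1/2$.

## 5 Unknown Random Output Lengths: The Majorant Bound

### 5.1 Main Theorem

Peak reservation ignores the fact that some requests release memory while others grow. The majorant accounts for this.

**Theorem 2.** *Let $\Lambda=\ln(C/p)$, and let $\epsilon\in(0,1/2)$ satisfy*

$$\epsilon^2C\ \ge\ 320\,P\Lambda\min\{L+1,\ 9\Lambda/\epsilon\}. \tag{2}$$

*Then FCFS is stable if*

$$\lambda S^\sharp\tau<(1-2\epsilon)\,C.$$

For a fixed workload, (2) allows $\epsilon=O(\sqrt{\ln C/C})$. Suppose $d_1\lambda S^\sharp<1$, and let $d_0\to\infty$ so that batches become large. FCFS is then stable for every

$$C\ge M^\sharp+O\big(\sqrt{M^\sharp\ln M^\sharp}\big),\qquad M^\sharp=M(S^\sharp).$$

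Condition (2) also allows $\epsilon=15(P\Lambda^2/C)^{1/3}$ whenever this is below $1/2$. Up to logarithms, the error thus depends only on the number of largest requests that fit in memory. By comparison, positive integer thresholds at every stage already require memory of order $L^2$. The constants in (2) are not optimized and are too large to certify a present-day GPU.

The proof assigns to each request the first iteration by which it and all earlier requests have begun their successful attempts. We place one copy of $h$ at that iteration and add up the copies. During a backlog, the sum is at least about $C$ near each iteration where new copies begin. Between two such iterations the sum satisfies (1), so it cannot dip and then recover. It therefore stays above about $C$ throughout, and comparing areas bounds the number of iterations. The assigned iterations depend on the hidden lengths, so we also need a concentration bound that is uniform over assignments. Appendix B gives the details.

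### 5.2 Workloads on Which FCFS Is Optimal

Suppose that the output is $l'=\min\{X,L\}$, where $L$ is a token limit and $X\ge1$ is independent of the prompt length. Write $\bar l=\mathbb El$, and let $z(s)=\Pr(X=s\mid X\ge s)$ be the hazard rate.

**Corollary 3.** *Assume $\mathbb EX^2<\infty$ and $\bar l\,(1-z(1))\ge1$. Assume also that, on $s\ge1$, $z(s)$ is nonincreasing and $(\bar l+s+1)z(s)$ is nondecreasing. Then*

$$S^\sharp\le S+\sum_{s>L}(\bar l+s)\Pr(X\ge s).$$

*Hence, if $C,L\to\infty$ with $L=o(C^{1/3})$, FCFS is stable for all $\lambda\le(1-o(1))\,C/(S\tau)$.*

No policy is stable above $C/(S\tau)$, even if it knows every output length.

The condition on $z(1)$ holds whenever $\bar l\ge2$ and $\Pr(X=1)\le1/2$. The remaining conditions hold for every geometric law. They also hold for $z(s)=\alpha/(\beta+s)$ with $\alpha>2$ and $\beta\ge\bar l+1$, where $\Pr(X\ge s)$ decays like $s^{-\alpha}$.

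These profiles need not be close to decreasing. With short prompts and long geometric outputs, the expected memory of a group admitted together grows by an arbitrarily large factor before it falls. A burst can therefore cause heavy eviction. Corollary 3 shows that such losses do not reduce the leading-order capacity.

## 6 Limits of FCFS: Synchronization and the Logarithmic Buffer

### 6.1 Matching Lower Bounds

Put

$$\mu(C)=\frac{C+P^3}{d_0+d_1(C-P)}=\bigl(1+O(1/C)\bigr)\frac C\tau .$$

**Theorem 4.** *Let $C\ge8P^5$.*

1. *If the workload has period $g$ and $\lambda S_g>\mu(C)$, then FCFS collapses.*
2. *For every length distribution with finite support, there is a sequence of requests with those limiting frequencies on which FCFS completes requests at long-run rate at most $\mu(C)/\hat S$, even when all are available at time zero.*

Part 2 shows that Theorem 1 is asymptotically exact for every mix of types. Part 1 does the same for Theorem 2 on the following family.

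**Corollary 5.** *Suppose the workload has period $g$ and $m(g-1)\ge m(2g-1)\ge\cdots$. As $C\to\infty$, FCFS is stable for $\lambda\le(1-o(1))\,C/(S_g\tau)$ and collapses for $\lambda\ge(1+o(1))\,C/(S_g\tau)$.*

*Proof.* The staircase $h(s)=m(kg-1)$ for $(k-1)g\le s<kg$ is a nonincreasing majorant with area $S_g$. Apply Theorems 2 and 4. ∎

For equal output lengths, the memory requirement of FCFS is thus $M(\hat S)$ to first order. Since $\mu(C)\to1/d_1$, FCFS collapses at every sufficiently large memory once $d_1\lambda\hat S>1$. The ratio $\hat S/S$ approaches 2 when outputs are much longer than prompts, so this happens for some workload at every load $\rho>1/2$.

**Example 1 (More memory can destabilize).** Let $l=2$, $l'=1$, $d_0=1/4$, $d_1=1$ and $\lambda=7/40$. With $C=3$, requests are served one at a time in $11/2$ time units. This is a stable M/D/1 queue with utilization $77/80$. But $d_1\lambda\hat S=21/20$, so FCFS collapses for all large $C$. The effect resembles the paging anomaly of Bélády et al. (1969).

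### 6.2 Finite Horizons

A buffer of the order given to Nested WAIT postpones any collapse beyond the horizon.

**Theorem 6.** *Fix $\lambda,d_0,d_1$ and the workload, with $\rho<1$. There are positive constants $c_1,c_2,C_1$ such that the following hold as $T\to\infty$.*

1. *If $C\ge c_1\ln T$, FCFS evicts a request during $[0,T]$ with probability $O(T^{-2})$. Its expected latency is $O(1)$ and its throughput gap is $O(\ln T/T)$.*
2. *If the workload has period $g$, $d_1\lambda S_g>1$, and $C_1\le C\le c_2\ln T$, its expected latency is $\Omega(\ln T)$.*

Example 1 explains why part 2 must exclude small memories. The proofs of Theorems 4 and 6 are in Appendices C and D.

## 7 Conclusion and Future Directions

The memory that FCFS needs depends on the shape of the expected memory profile. Thresholds can nearly double capacity when outputs are long and of equal length. For geometric outputs and the power laws of Corollary 3, they give no first-order gain in capacity, although they may still reduce latency or prevent evictions.

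Two questions remain open. For a general distribution, we have only placed the effective work of FCFS between $S$ and $S^\sharp$, and we prove no loss for independent non-lattice workloads. Also, Theorem 2 uses the fact that an evicted request keeps its place in line. Sending it to the back of the queue calls for a different argument.

## Appendix A. Proof of Theorem 1

Number the iterations $1,2,\dots$. A *run* of a request lasts from an admission to the next eviction or completion. By (F2), every request finishes. Let $b_i$ be the first iteration of the last run of request $i$, and put

$$v_0=0,\qquad v_i=\max_{j\le i}b_j.$$

Request $i$ is a *leader* if $v_i>v_{i-1}$, in which case $v_i=b_i$. A leader is *punctual* if $v_i$ is the first iteration that starts at or after $a_i$. Otherwise it is *delayed*.

**Lemma 7.** *If $i$ is a delayed leader, there is $k_i\in\{v_i-1,v_i\}$ with*

$$\sum_{r<i}f_r(k_i-v_r)>C-P. \tag{3}$$

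*In particular, $v_i-v_{i-1}\le L+1$.*

*Proof.* We first show that request $r$ holds at most $f_r(k-v_r)$ tokens in any iteration $k\ge v_r$. If $b_r=v_r$, this is an equality. If $b_r<v_r$, an earlier request is admitted for iteration $v_r$. By (F1), $r$ is not resident just before that admission. Its last run began earlier, so it has already finished.

Every $r<i$ has $v_r\le v_i-1$, so from iteration $v_i-1$ onward it is finished or in its last run. Since $i$ is delayed, it was present when batch $v_i-1$ was formed. There are two cases.

- Request $i$ was not in that batch. Then it headed the queue and did not fit, so earlier requests held more than $C-P$ tokens. Take $k_i=v_i-1$.
- Request $i$ was in that batch. Then it was evicted while batch $v_i$ was formed. All later requests had already been evicted, and no earlier one is evicted. So earlier requests hold more than $C-P$ tokens in iteration $v_i$. Take $k_i=v_i$.

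Some term of (3) is nonzero, which gives $k_i-v_{i-1}\le L$. ∎

Request 1 is a punctual leader. Write $j(n)$ for the last punctual leader with index at most $n$. In the stochastic model, extend the input to a stationary marked Poisson process on the whole line. The added requests serve only in upper bounds.

**Lemma 8.** *Suppose that numbers $\sigma_i\ge0$ and $K$ satisfy*

$$\tau\,(v_n-v_{j(n)})\le K+\sum_{i=j(n)}^n\sigma_i\qquad\text{for all }n.$$

*Then request $n$ finishes by time*

$$K+(L+2)\tau+\max_{1\le j\le n}\Big(a_j+\sum_{i=j}^n\sigma_i\Big). \tag{4}$$

*In the stochastic model, suppose also that $K$ is constant and that, for some fixed $w$, $\sigma_i$ is a fixed function of the lengths of requests $i-w,\dots,i$. If $\lambda\mathbb E\sigma_1<1$, then FCFS is stable.*

*Proof.* Let $j=j(n)$. Iteration $v_j$ starts by time $a_j+\tau$. A request that ends an idle period is a punctual leader, so the server does not idle between iteration $v_j$ and the completion of $n$. That completion occurs by the end of iteration $v_n+L$, and hence by time $a_j+\tau(v_n-v_j+L+2)$. This proves (4).

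For stability, split the indices into residue classes modulo $w+1$. Within each class the $\sigma_i$ are independent. Seen from a typical arrival $n$, the preceding gaps are independent exponentials. Hölder's inequality gives, for $\theta>0$,

$$\mathbb E\exp\Big\{\theta\Big(\sum_{i=n-k}^n\sigma_i-(a_n-a_{n-k})\Big)\Big\}\le\phi(\theta)^{k+1}\Big(\frac\lambda{\lambda+\theta}\Big)^k,$$

where

$$\phi(\theta)=\big(\mathbb Ee^{(w+1)\theta\sigma_1}\big)^{1/(w+1)}=1+\theta\,\mathbb E\sigma_1+O(\theta^2).$$

For small $\theta$, the bound is summable in $k$. Extending the maximum in (4) to all integers $j\le n$ therefore bounds each latency by a stationary quantity with finite mean $D$. Little's law for this stationary bound gives $\mathbb EN(t)\le\lambda D$ for every $t$. ∎

**Proof of Theorem 1.** Let $j=j(n)$, and consider an iteration $u$ with $v_j+L\le u<v_n$. The first index $i$ with $v_i>u$ is a leader in $(j,n]$. It is therefore delayed, and $k_i\ge u$.

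Every nonzero term of (3) has $v_r\le u\le k_i\le v_r+l_r'$. This forces $v_r\ge v_j$, and so $r\ge j$. Since the terms are integers,

$$\sum_{r=j}^n(l_r+l_r')\,\mathbf 1\{v_r\le u\le v_r+l_r'\}\ge C-P+1.$$

Summing over $u$ gives

$$(v_n-v_j-L)(C-P+1)\le\sum_{r=j}^nR_r.$$

Apply Lemma 8 with $K=L\tau$, $w=0$ and $\sigma_i=\tau R_i/(C-P+1)$. The maximum in (4) is the departure time of request $n$ from the single-server queue. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 3

### B.1 Uniform Concentration

Call index $i$ *atypical* if there are $k\ge1$ and stages $L\ge s_{i-k}\ge\dots\ge s_{i-1}\ge0$ with

$$\sum_{r=i-k}^{i-1}f_r(s_r)>C-P\qquad\text{and}\qquad\sum_{r=i-k}^{i-1}m(s_r)<(1-\epsilon)C. \tag{5}$$

Since $m(s)\ge p$ for $0\le s\le L$, the second inequality forces $k<C/p$. Whether $i$ is atypical thus depends only on the preceding $\lceil C/p\rceil$ requests.

**Lemma 9.** *Under (2), each index is atypical with probability at most $C^{-3}$.*

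*Proof.* Put $\eta=\epsilon/4$ and $J=\min\{L+1,9\Lambda/\epsilon\}$. Note that $\Lambda\ge\ln2>\epsilon$.

Because $l_r\ge1$, both $f_r(s)/(1+s)$ and $m(s)/(1+s)$ are nonincreasing on $s\ge0$. Hence

$$\Phi(s)=\ln(1+s)+\ln\frac{1+s}{m(s)},\qquad0\le s\le L,$$

is a sum of two nondecreasing functions. From $m(0)\le P$ and $m(L)\ge p(1+L)$ we get $\Phi(L)-\Phi(0)\le\ln(P^2/p)\le2\Lambda$.

Group the stages by the value of $\lfloor(\Phi(s)-\Phi(0))/\eta\rfloor$. There are at most $J$ groups. Let $\underline s$ be the smallest stage in the group of $s$. Each summand of $\Phi$ varies by at most $\eta$ within a group, so

$$f_r(s)\le e^\eta f_r(\underline s),\qquad m(\underline s)\le e^\eta m(s).$$

Condition (2) gives $P/C\le\eta/2$, so $C-P\ge e^{-\eta}C$. Put $\nu=e^{-3\eta}C$, which is at least $C/2$. Then (5) implies

$$\sum_rf_r(\underline s_r)>e^\eta\nu\qquad\text{and}\qquad\sum_rm(\underline s_r)<\nu. \tag{6}$$

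Fix a rounded sequence that satisfies the second inequality. The terms of the first sum are independent and lie in $[0,P]$. Chernoff's bound with parameter $\eta/P$ shows that the first inequality has probability at most

$$\exp\Big\{-\frac\nu P\,(\eta e^\eta-e^\eta+1)\Big\}\le\exp\Big\{-\frac{\nu\eta^2}{2P}\Big\}\le\exp\Big\{-\frac{\epsilon^2C}{64P}\Big\}\le e^{-5\Lambda J}.$$

A rounded sequence is monotone, so it is determined by the number of its terms in each group. There are thus at most $(1+C/p)^J\le e^{2\Lambda J}$ rounded sequences. The union bound gives probability at most $e^{-3\Lambda J}\le C^{-3}$. ∎

### B.2 Proof of Theorem 2

Choose a $q$-concave majorant $h$ whose sum $H$ satisfies $\lambda H\tau<(1-2\epsilon)C$. Fix $n$, let $j=j(n)$, and define

$$U(u)=\sum_{r=j}^nh(u-v_r),\qquad\text{so that}\qquad\sum_uU(u)=(n-j+1)H.$$

The iterations in $[v_j,v_n)$ split into gaps $[v_i,v_{i'})$, where $i<i'$ are consecutive leaders in $[j,n]$. By Lemma 7, each gap has length at most $L+1$. Call a gap *good* if $v_i\ge v_j+L+1$ and neither $i$ nor $i'$ is atypical. We claim that $U\ge(1-\epsilon)C$ throughout every good gap.

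**The endpoints.** In a good gap, both leaders are delayed. The requests $r<i$ with $k_i-v_r\le L$ form a block that ends at $i-1$. All of them have $r\ge j$, because $k_i\ge v_j+L$. The stages $s_r=k_i-v_r$ are nonnegative and nonincreasing in $r$. By (3), they satisfy the first inequality in (5). Since $i$ is not atypical, the second fails, and $h\ge m$ gives

$$\sum_{j\le r<i}h(k_i-v_r)\ge(1-\epsilon)C.$$

The same holds for $i'$. Therefore the function

$$F(u)=\sum_{j\le r<i'}h(u-v_r)$$

is at least $(1-\epsilon)C$ at both $k_i$ and $k_{i'}$.

**The interior.** Every $r<i'$ has $v_r\le v_i$. Summing (1) over these requests gives

$$F(u+1)-F(u)\le q\,\bigl(F(u)-F(u-1)\bigr)\qquad\text{for }u\ge v_i.$$

So on $u\ge v_i-1$, once $F$ has a nonpositive increment, all later increments are nonpositive. Its minimum over $[k_i,k_{i'}]$ is therefore attained at an endpoint. That interval contains the gap, and $U=F$ on the gap. This proves the claim.

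**Counting iterations.** By the claim, the good gaps contain at most $(n-j+1)H/((1-\epsilon)C)$ iterations. The gaps with $v_i\le v_j+L$ contain at most $2L+1$ iterations in total. Each atypical index spoils at most two gaps. Hence the hypothesis of Lemma 8 holds with $K=(2L+1)\tau$ and

$$\sigma_i=\tau\Big(\frac H{(1-\epsilon)C}+2(L+1)\,\mathbf 1\{i\text{ is atypical}\}\Big).$$

We have $L+1\le C$, $H\ge1$ and, by (2), $\epsilon C\ge2$. Lemma 9 now gives

$$\lambda\,\mathbb E\sigma_1\le\frac{\lambda H\tau}C\Big(\frac1{1-\epsilon}+\epsilon\Big)\le\frac{\lambda H\tau}{(1-2\epsilon)C}<1.$$

Lemma 8, with $w=\lceil C/p\rceil$, shows that FCFS is stable. ∎

### B.3 Proof of Corollary 3

Let $h(s)=(\bar l+s)\Pr(X\ge s)$ for $s\ge0$. This sequence is summable and equals $m$ on $[0,L]$, so it suffices to verify (1).

Write $\Delta(s)=h(s+1)-h(s)$ and $\gamma(s)=(\bar l+s+1)z(s)$. Then $\Delta(-1)=\bar l$, $\Delta(0)=1$, and

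$$\Delta(s)=\Pr(X\ge s)\,(1-\gamma(s))\qquad\text{for }s\ge1.$$

Since $h$ is summable, there is a first $s^*\ge1$ with $\gamma(s^*)\ge1$. Take $q=1-z(s^*)$, which lies in $[1-z(1),1)$. The first two instances of (1) hold because

$$\Delta(0)=1\le q\bar l\qquad\text{and}\qquad\Delta(1)\le1-z(1)\le q.$$

For $s\ge1$, monotonicity of $\gamma$ gives $\Delta(s+1)\le(1-z(s))\Delta(s)$. If $s<s^*$, then $\Delta(s)>0$ and $1-z(s)\le q$. If $s\ge s^*$, then $\Delta(s)\le0$ and $1-z(s)\ge q$. In both cases $\Delta(s+1)\le q\Delta(s)$.

It follows that $S^\sharp/S\to1$ as $L\to\infty$. Finally, $p\ge(1-z(1))^L$ gives $\Lambda=O(L+\ln C)$, and $P=O(L)$. Thus $P\Lambda^2/C\to0$, and Theorem 2 applies with $\epsilon\to0$. ∎

## Appendix C. Proof of Theorem 4

### C.1 Synchronization Persists

Call an iteration *saturated* if a request is left waiting when its batch is formed. Such a batch holds more than $C-P$ tokens. For a workload of period $g$, give request $i$ the weight

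$$Z_i=g\sum_{k\ge1}f_i(kg-1).$$

Then $1\le Z_i\le P^2$ and $\mathbb EZ_1=S_g$.

**Lemma 10.** *Let $C\ge8P^5$. Consider consecutive saturated iterations, relabeled $0,1,\dots$, in which $g$ divides $l_i'+1$ for every request present. Suppose that at most $2P^3$ runs are carried into iteration $0$.*

1. *Fewer than $P$ requests are admitted in each iteration not divisible by $g$.*
2. *The requests whose last runs lie within iterations $0,\dots,k-1$ have total weight at most $k(C+P^3)$.*

*Proof.* Call a run *aligned* if it starts at a nonnegative multiple of $g$. An aligned run can finish only in an iteration congruent to $-1$ modulo $g$.

We prove part 1 by induction. Let $k$ not be divisible by $g$. By the induction hypothesis, batch $k-1$ contains at most $2P^3+P(L+1)\le3P^3$ unaligned runs, and only these can finish in that iteration. The batch holds more than $C-P$ tokens and more than $C/P-1$ requests. After the survivors advance, their memory exceeds

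$$(C-P-3P^4)+(C/P-1-3P^3)\ge C.$$

So an eviction occurs. The last eviction leaves fewer than $P$ tokens free, and fewer than $P$ requests can be admitted.

For part 2, the weight of a finished aligned run is $g$ times the total memory that it holds in iterations congruent to $-1$ modulo $g$. There are $\lfloor k/g\rfloor$ such iterations, so aligned runs contribute at most $kC$. By part 1, the other runs contribute at most $kP\cdot P^2$. ∎

### C.2 Reaching a Synchronized Backlog

**Lemma 11.** *Suppose the workload has period $g$, $C\ge8P^5$, and $\mu(C)\le\lambda S_g-2\kappa$ for some $\kappa>0$. There is a constant $K$, depending only on the input law, $d_0$, $d_1$ and $\kappa$, with the following property. For $x\ge C$, given any history with $N(t)\le x$, the probability that*

$$N(u)\ge\kappa\,(u-t-Kx)/P^2\qquad\text{for all }u\ge t$$

*is at least $e^{-Kx}$.*

*Proof.* We impose three events on successive time intervals. Implied constants do not depend on $C$ or $x$.

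**Draining.** Require no arrivals until the server empties. By (F2), every $P$ iterations finish at least $\lfloor C/P\rfloor$ requests, or all that remain. This takes $O(1+x/C)$ iterations and time $O(x)$. The event has probability $e^{-O(x)}$.

**Doubling.** Fix one request type, of probability $\pi>0$. Require that the next arrival has this type and comes within one time unit.

Suppose that $n\le C/P$ requests of this type start together on an otherwise empty server. They finish together, without eviction, in time $O(n)$. Require that the only arrivals during this time are $n'$ requests of the same type, all during the last iteration. If $2n\le C/P$, take $n'=2n$ and repeat. Otherwise take $n'=Q=\lceil P^2C+y\rceil+1$ and stop, where the constant $y$ is chosen below.

In both cases $n'=O(n)$. The last iteration lasts at least $d_1n$, so the step has probability at least

$$e^{-O(n)}\,\frac{(\lambda\pi d_1n)^{n'}}{n'!}\ge e^{-O(n)}.$$

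The values of $n$ sum to $O(C)$. So with probability $e^{-O(C)}$, after time $O(C)$, we reach a time $t_0$ with an empty GPU and $Q$ waiting requests.

**Growth.** Let $G(u)$ be the weight that arrives during $(t_0,t_0+u]$. By the strong law of large numbers, we can choose $y$ so that, with probability at least $1/2$,

$$G(u)\ge(\lambda S_g-\kappa)u-y\qquad\text{for all }u\ge0.$$

Require this event. As long as all iterations since $t_0$ are saturated, each lasts at least $d_0+d_1(C-P)$. Lemma 10 then bounds the weight finished by time $t_0+u$ by $\mu(C)u$. The unfinished weight exceeds $P^2C+\kappa u$, so

$$N(t_0+u)>C+\kappa u/P^2.$$

At most $C$ requests fit in memory, so the next iteration is also saturated. By induction, the bound holds for all $u\ge0$. ∎

Part 1 of Theorem 4 follows from Lemma 11 with $t=0$ and $x=C$.

### C.3 A Worst Arrival Order

Suppose all requests are available at time zero, so that every iteration is saturated. By (F1), the iterations in which a request is admitted or evicted do not depend on later requests. We can therefore build the sequence in blocks, each of a single type.

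We maintain the following invariant: the sequence built so far holds more than $C-2P^3$ tokens in the iteration in which it finishes. Whatever follows, fewer than $2P^3$ runs are then carried into the next iteration, which we relabel $0$. For the first block, no runs are carried.

**Constructing block $r$.** Choose a type $(l,l')$ whose count so far is at most its target share, and put $g=l'+1$. Provisionally append infinitely many requests of this type. Lemma 10 applies from iteration $0$, with $Z_i=R_i$.

Every run present in iteration $rg-1$ began at iteration $(r-1)g$ or later. By part 1 of Lemma 10, those that began later hold fewer than $P^3$ tokens. The others hold more than $C-P-P^3\ge C-2P^3$ tokens. They are the oldest unfinished requests, and they all finish in this iteration. End the block at the last of them, which restores the invariant.

**Counting.** Some runs of block $r$ may start before its iteration $0$. This requires all unfinished earlier requests to be resident, so there are at most $C$ of them. By (F2), they finish within $CP$ iterations. Hence at most $C^2P$ runs start early.

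Let $I_r\ge r^2$ be the number of iterations needed to finish the first $r$ blocks, and let $n_r$ be the number of requests in those blocks. Part 2 of Lemma 10 gives

$$\sum_{i\le n_r}R_i\le(C+P^3)I_r+O(r),$$

where the implied constant may now depend on $C$.

Block $r$ has at least $r$ requests, since the oldest request finishes within $g$ iterations, and it has $O(r)$ requests. Thus $n_r=\Theta(r^2)$. By our choice of types, no type ever exceeds its target count by more than $O(r)$. The frequencies therefore converge to their targets, and the left side above equals $(\hat S+o(1))n_r$.

The first $I_r$ iterations finish $n_r+O(1)$ requests and take time at least $I_r(d_0+d_1(C-P))$. Since $n_{r+1}/n_r\to1$, the long-run completion rate is at most $\mu(C)/\hat S$. ∎

## Appendix D. Proof of Theorem 6

**Part 1.** First run FCFS with unlimited memory. Let $M_k$ be the memory of batch $k$. Let $W_k$ be its remaining work, namely the sum of $f_i(s)$ over its requests and their current and future stages. Then $M_k\le W_k\le P^2M_k$.

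Put

$$\psi(\theta)=\lambda\big(\mathbb Ee^{\theta\sum_sf_1(s)}-1\big).$$

Since $\rho<1$, we can choose $\theta>0$ with $\xi=\theta-d_1\psi(\theta)>0$. Either $W_{k+1}$ equals $W_k-M_k$ plus the work that arrives during iteration $k$, or the server idles and $W_{k+1}\le P^2$. Conditioning on the history $\mathcal F_k$ at the start of iteration $k$ gives

$$\mathbb E[e^{\theta W_{k+1}}\mid\mathcal F_k]\le e^{\theta P^2}+e^{\theta W_k}\,e^{d_0\psi(\theta)-\xi W_k/P^2}\le\tfrac12e^{\theta W_k}+O(1).$$

Hence $\sup_k\mathbb Ee^{\theta W_k}<\infty$.

At most $1+T/d_0$ iterations start by time $T$. Let $B$ be the event that one of them has $M_k>C$. Then $\Pr(B)=O(Te^{-\theta C})$, which is $O(T^{-2})$ if $c_1=3/\theta$. Outside $B$, the finite-memory system coincides with the unlimited one on $[0,T]$ and evicts nothing.

In the unlimited system, $N(t)\le W_k+W_{k+1}$ during iteration $k$, which lasts at most $d_0+d_1W_k$. The exponential moment bound gives

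$$\mathbb E\int_0^TN(t)\,dt=O(T),\qquad\mathbb EN(T)\le2\,\mathbb E\max_{k\le2+T/d_0}W_k=O(\ln T).$$

On $B$, bound $N(t)$ in the finite-memory system by the number $A_T$ of arrivals up to time $T$. The Cauchy–Schwarz inequality gives $\mathbb E[A_T\mathbf 1_B]=O(1)$. Both estimates therefore hold with finite memory.

**Part 2.** Since $\mu(C)\to1/d_1<\lambda S_g$, there is $C_1$ such that Lemma 11 holds with the same $\kappa$ and $K$ for all $C\ge C_1$. Fix $x\ge C$ and put $D=(K+2P^2/\kappa)x$. Given $N(t)\le x$, with probability at least $e^{-Kx}$ we have $N(u)>x$ for all $u\ge t+D$.

Consider the grid $t,t+D,t+2D,\dots$. At most one of its points can be the last at which $N\le x$, so

$$\sum_{k\ge0}\Pr\bigl(N(t+kD)\le x\bigr)\le e^{Kx}.$$

Integrating over $t\in[0,D)$ gives

$$\int_0^\infty\Pr(N(t)\le x)\,dt\le De^{Kx}.$$

Take $c_2=1/(2K)$ and $x=c_2\ln T$. The right side is $O(\sqrt T\ln T)$, which is below $T/2$ for large $T$. Therefore $\mathbb E\int_0^TN(t)\,dt\ge xT/2$, and expected latency is at least $c_2\ln T/(2\lambda)$. ∎
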